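\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\pf}[1]{\medskip\noindent\textit{Proof of #1}\par\nopagebreak\smallskip}
\newcommand{\done}{\hspace{15pt}$\Box$\medskip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\td}{td}

\begin{document}

\begin{center}
\LARGE Classification on convex sets without complete cases
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\hrulefill

\noindent\textbf{Abstract}\\
Suppose that the covariate vector in each of two classes is uniform on an unknown convex body in $\R^d$, $d\geq3$, and that every training observation lacks at least one covariate. We show that, for an open and dense set of convex bodies, the $d$ marginals that omit one coordinate determine the body among all convex bodies, with Lipschitz stability in total variation. This set contains almost every smooth, positively curved body, in a sense made precise below. If any one of these $d$ patterns of missingness is unavailable, the bodies that cannot be identified are dense. We then construct a rule that classifies a fully observed vector with excess error $O(n^{-2/(d+3)})$. For this we assume that both regions belong to the open set and lie in a known ball, that missingness is independent of the covariates given the class, and that all $d$ patterns occur in both classes. The rate is locally minimax optimal when the region with the larger prior-weighted density is smooth and positively curved and its boundary enters the interior of the other region.

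\noindent\hrulefill

\section{Introduction}

Let $Y\in\{0,1\}$ be a class label with $p=P\{Y=1\}\in(0,1)$, and let $\mathbf Z\in\R^d$ be a vector of covariates. Write $\mu$ for Lebesgue measure, and $f_K=I_K/\mu(K)$ for the uniform density on a convex body $K$, that is, on a compact convex set with nonempty interior. If $\mathbf Z$ has density $f_{\C_y}$ given $Y=y$, then the probability of misclassification is smallest for the Bayes rule
\begin{equation}\label{bayes}
\phi_B(z)=I\{p\,f_{\C_1}(z)>(1-p)f_{\C_0}(z)\}.
\end{equation}
Demirdjian and Mojirsheibani (2018) study classification on unknown convex regions when a block of covariates may be missing, and propose a plug-in rule for which they establish strong consistency. Their rule estimates $\C_0$ and $\C_1$ by the convex hulls of the complete cases. It therefore needs complete cases to occur with positive probability.

There may be none. This happens by design in split questionnaires, and when files that record different variables are merged. Without a model the joint density is then not identified, since adding a mixed derivative $\partial_1\cdots\partial_d\chi$ of a smooth compactly supported function changes no observable marginal. We ask whether the assumption of uniformity on a convex set can take the place of the complete cases.

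It cannot always do so. For small $a>0$, the two convex bodies
\begin{equation}\label{example}
\{z:\ \|z\|\leq2,\ \|z\|^2\pm a\,z_1\cdots z_d\leq1\}
\end{equation}
are exchanged by every coordinate reflection, so all their proper marginals agree. Our main result is that such examples are nowhere dense when $d\geq3$, and that away from a closed nowhere dense set the problem is well posed. Let $f_{K,i}$ be the marginal of $f_K$ that omits coordinate $i$. For every $K$ in an open dense set of convex bodies there is a constant $A$ such that
\begin{equation}\label{main}
\|f_K-f_L\|_1\ \leq\ A\sum_{i=1}^d\|f_{K,i}-f_{L,i}\|_1\qquad\text{for every convex body }L.
\end{equation}
None of the $d$ marginals can be dropped. Suppose that both regions are in this set and in a known ball, that missingness is independent of $\mathbf Z$ given $Y$, and that all $d$ marginals are sampled in both classes. Then (\ref{main}) allows the rule (\ref{bayes}) to be learned at the rate $n^{-2/(d+3)}$, and this is optimal for smooth regions that overlap as in Theorem \ref{thm-lower}. For comparison, the convex hull of $n$ complete observations from a smooth body misses a volume of order $n^{-2/(d+1)}$ (B\'ar\'any and Larman (1988)).

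Sell et al.\ (2024) also classify a fully observed vector from incomplete training data. They assume a sparse anova-type decomposition of the regression function, whereas (\ref{bayes}) depends on an interaction of all $d$ covariates that is never observed. The work closest to ours is in geometric tomography. The function $\mu(K)f_{K,i}$ is the X-ray of $K$ in the $i$th coordinate direction, and recovering a convex body from X-rays is Hammer's problem; see Gardner (2006, Chapters 1 and 2). Gardner and McMullen (1980) proved that four suitably chosen coplanar directions determine every convex body. In the plane, Longinetti (1985) studied stability, and Gardner and Kiderlen (2007) gave a consistent reconstruction from noisy data. Missing covariates supply only the coordinate directions, for which (\ref{example}) rules out a theorem of this kind. Fishburn et al.\ (1990) studied the special sets that coordinate projections determine among all measurable sets. Vol\v ci\v c and Zamfirescu (1989) proved that the convex bodies determined by two X-rays form a residual set. That result gives no open set and no error bound, and it says nothing about smooth bodies, which form a meagre set. We know of no earlier inequality like (\ref{main}) on a dense set of bodies. Marginals also carry less information than X-rays, since the volume is not given.

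Our proofs use the involutions of $\partial K$ that exchange the two ends of each chord parallel to a coordinate axis. In the plane, their product is the circle map of John (1941), also called the chess billiard (Nogueira and Troubetzkoy (2020)). The main obstruction to (\ref{main}) is a probability measure preserved by all the involutions. Two involutions always preserve one. We show that for $d\geq3$ the $d$ involutions generically do not.

Section 2 shows that three marginals identify a generic smooth body. Section 3 proves (\ref{main}) and shows that all $d$ marginals are needed for it. Section 4 constructs the classifier and proves the upper and lower bounds on its error. The constant in (\ref{main}) comes from a compactness argument and is not explicit, and we do not address computation.

\section{Identification}

Throughout, $d\geq3$, and $\mathcal K$ is the space of convex bodies in $\R^d$ with the Hausdorff metric. Let $\pi_i$ delete coordinate $i$, and let $R_iK(x)$ be the length of the chord $K\cap\pi_i^{-1}(x)$. Thus $f_{K,i}=R_iK/\mu(K)$.

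For a closed ball $B$, let $\mathcal F$ be the open subset of $C^\infty(B)$ consisting of the functions that have positive definite Hessian on $B$, are positive on $\partial B$, and are negative somewhere. A \textit{smooth body} is a set $K=K_F=\{F\leq0\}$ with $F\in\mathcal F$ for some $B$. These are the bodies with $C^\infty$ boundary and positive curvature, and they are dense in $\mathcal K$. The map $F\mapsto K_F$ is continuous.

For a smooth body $K$ and $z\in\partial K$, let $\sigma_iz$ be the other end of the chord through $z$ parallel to $e_i$. Then $\sigma_iz=z+\tau e_i$, where $\tau$ solves $\int_0^1\partial_iF(z+u\tau e_i)\,du=0$. The left side has positive derivative in $\tau$, so $\sigma_i$ is a smooth involution of $\partial K$. Moreover,
\[
\sigma_iz=z\iff\partial_iF(z)=0\iff\pi_iz\in\partial(\pi_iK).
\]
The \textit{orbit} of $z$ is its orbit under the group generated by $\sigma_1,\dots,\sigma_d$. For $i\neq j$, its $(i,j)$\textit{-orbit} is its orbit under $\sigma_i$ and $\sigma_j$ alone. If this is finite, or equivalently if $z$ is periodic for $T_{ij}=\sigma_i\sigma_j$, we call $z$ $(i,j)$\textit{-periodic}. We call $z$ \textit{periodic} if it is $(i,j)$-periodic for some pair.

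An $(i,j)$\textit{-slice} is a nonempty section of $K$ by a plane parallel to $e_i$ and $e_j$. It is either a point or a smooth planar body, and in the second case we call it \textit{proper}. If $\partial_kF(z)\neq0$, then near $z$ the boundary is a graph over a box in the other coordinates, and segments parallel to $e_i$ in the box lift to arcs of $(i,k)$-slices. This gives the following fact.
\begin{itemize}
\item[(F1)] Every point of $\partial K$ has arbitrarily small neighborhoods in $\partial K$ within which any two points are joined by finitely many arcs, each on the boundary of a proper slice.
\end{itemize}

Involutions $\sigma_1^M,\sigma_2^M$ are defined in the same way for any planar convex body $M$ whose boundary contains no segment parallel to an axis. Their product $T^M$ is an orientation preserving homeomorphism of $\partial M$, which we identify with a circle by radial projection. Chords converge when such bodies converge to another such body, so $T^M$ depends continuously on $M$ in the uniform topology. We use the following standard facts (Katok and Hasselblatt (1995, Chapters 11 and 12)).
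\begin{itemize}
\item[(F2)] The rotation number of an orientation preserving circle homeomorphism $T$ is continuous in $T$. It is rational if and only if $T$ has a periodic point. If its reduced denominator is $q$, then every recurrent point, and so every periodic point, is fixed by $T^q$. If it is irrational and $T$ is a $C^2$ diffeomorphism, every orbit is dense (Denjoy's theorem).
\end{itemize}

We now say which smooth bodies are generic. For a finite set $P\subset\partial K$, let $\td(P)$ be the transcendence degree over $\mathbb Q$ of the field generated by all coordinates of its points, and put
\[
w(P)=\sum_{z\in P}\bigl(1+\#\{i:\sigma_iz=z\}\bigr),\qquad\delta(P)=\td(P)-w(P).
\]
Thus $\delta(P)$ is the number of free parameters in $P$, less the number of equations $F(z)=0$ and $\partial_iF(z)=0$ that $P$ satisfies. This way of counting is borrowed from the predimension of Hrushovski (1993) and its use for generic functions by Zilber (2002). A \textit{rational section} is a three-dimensional section through the interior of $K$, obtained by fixing rational values of $z_4,\dots,z_d$. If $d=3$ it is $K$ itself. We call $K_F$ \textit{generic} if the following two conditions hold.
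\begin{itemize}
\item[(G1)] $\delta(P)\geq0$ for every finite $P\subset\partial K$.
\item[(G2)] In each rational section, $\kappa=\partial_1\partial_2F/(\partial_1^2F\,\partial_2^2F)^{1/2}$ takes different values at the two points where $z_3$ is largest and smallest.
\end{itemize}
A rational section of a body satisfying (G1) also satisfies (G1), as a body in $\R^3$.

\begin{lemma}\label{lem-generic}
The body $K_F$ is generic for a residual set of $F\in\mathcal F$. It is also generic with probability one if $F=F_0+\sum_\alpha c_\alpha\xi_\alpha z^\alpha$, where $F_0\in\mathcal F$, the sum is over all monomials, the $\xi_\alpha$ are independent and uniform on $[-1,1]$, and the $c_\alpha>0$ are so small that the series always converges in $C^\infty(B)$ and $F\in\mathcal F$.
\end{lemma}

The second statement is what we mean by ``almost every smooth body''.

\pf{Lemma \ref{lem-generic}}
If (G1) fails for a set $P$ of $m$ points, then $P$, viewed as a point of $\R^{md}$, lies in a real algebraic set $V$ defined over $\mathbb Q$ with $\dim V\leq\td(P)<w(P)$. The 2-jets of $F$ at these $m$ distinct points satisfy $w(P)$ independent equations. If (G2) fails, a pair of distinct points lies in a six-dimensional rational affine space $V$, and the 2-jets satisfy seven independent equations: $F=\partial_1F=\partial_2F=0$ at both points, and equality of $\kappa$. In both cases $V$ is a finite union of manifolds whose dimensions are less than the number of equations. There are countably many choices of $m$, $V$ and the equations.

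Fix one choice and an integer $k$. Let $\mathcal N$ be the set of $F\in\mathcal F$ for which the equations have a solution in $V$ whose $m$ points are at least $1/k$ apart. By compactness, $\mathcal N$ is closed in $\mathcal F$. Polynomials in the space $\Pi$ of degree at most $3m$ can have arbitrary 2-jets at $m$ distinct points. Hence, for fixed $F$, the pairs $(Q,P)\in\Pi\times V$ such that $F+Q\in\mathcal F$ satisfies the equations at the distinct points of $P$ form finitely many manifolds of dimension less than $\dim\Pi$. It follows that $\{Q\in\Pi:F+Q\in\mathcal N\}$ has Lebesgue measure zero. So $\mathcal N$ has empty interior. Conditioning on the $\xi_\alpha$ with $|\alpha|>3m$ shows that it also has probability zero. Take the union over all choices. \done

\begin{lemma}\label{lem-orbits}
Let $K$ be a smooth body satisfying (G1).
\begin{itemize}
\item[(a)] Every orbit is infinite and contains only finitely many periodic points.
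\item[(b)] If $d=3$ and $\{i,j,k\}=\{1,2,3\}$, no fixed point of $\sigma_i$ is both $(i,j)$-periodic and $(i,k)$-periodic.
\end{itemize}
\end{lemma}

\pf{Lemma \ref{lem-orbits}}
Suppose that $P$ is a finite orbit. Let $Q$ be a nonempty level set of coordinate $j$ in $P$, and let $z\in Q$. Each $\sigma_i$ with $i\neq j$ either fixes $z$ or gives another point of $Q$, and these points are distinct. So $w(Q)\geq d$. If some such $\sigma_i$ moves $z$, choose $k\notin\{i,j\}$. Then $\sigma_k$ either fixes $\sigma_iz$ or takes it to a point that differs from $z$ in two coordinates, and so $w(Q)\geq d+1$. This happens for at least one pair $(j,Q)$, since $\nabla F\neq0$ on $\partial K$. If there are $N$ pairs $(j,Q)$, summing over them gives $d\,w(P)>dN\geq d\,\td(P)$, contrary to (G1).

Next, enlarge a finite set $P$ to a finite set $P'$ by adding points one at a time, each being the image under some $\sigma_k$ of a point already present. Each step raises $\td$ by at most one and $w$ by at least one, so $\delta$ does not increase. We claim that
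\begin{equation}\label{drop}
\delta(P')\leq\delta(P)-1\quad\text{if $P'$ contains an $(i,j)$-orbit $O$ that is not contained in $P$.}
\end{equation}
Indeed, let $z$ be the last point of $O$ to be added. If $\sigma_i$ or $\sigma_j$ fixes $z$, that step raises $w$ by at least two. Otherwise $\sigma_iz$ and $\sigma_jz$ are already present. Each coordinate of $z$ is then a coordinate of one of them, and $\td$ does not change.

A single point has $\delta\leq d-1$. If its orbit contained infinitely many periodic points, we could apply (\ref{drop}) $d$ times and contradict (G1). This proves (a).

For (b), let $z$ be such a point, and let $m$ be the number of the maps $\sigma_j,\sigma_k$ that fix it. Then $\delta(\{z\})\leq1-m$. If $\sigma_jz\neq z$, then $\sigma_jz$ is not in the $(i,k)$-orbit of $z$, and likewise with $j$ and $k$ exchanged. By (\ref{drop}), adding the two orbits lowers $\delta$ by at least $2-m$, which makes it negative. \done

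\begin{theorem}\label{thm-ident}
Let $d\geq3$ and let $K$ be a smooth body satisfying (G1). If $L$ is any convex body with $f_{L,i}=f_{K,i}$ almost everywhere for $i=1,2,3$, then $L=K$.
\end{theorem}

The proof uses a version of the equal area argument of Gardner and McMullen (1980).

\begin{lemma}\label{lem-plane}
Let $K\neq L$ be planar convex bodies, with $K$ strictly convex and $R_iK=R_iL$ for $i=1,2$. Put $M=K\cap L$ and $X=\partial K\cap\partial L$. Then $M$ is a convex body with no boundary segment parallel to an axis, and the following hold.
\begin{itemize}
\item[(a)] The endpoints of the arcs that make up $\partial M\setminus X$ are periodic for $T^M$. In particular, $T^M$ has rational rotation number.
\item[(b)] If the extreme points of $K$ and $L$ in one of the directions $\pm e_1,\pm e_2$ differ, then the extreme point of $M$ in that direction is periodic for $T^M$.
\end{itemize}
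\end{lemma}

\pf{Lemma \ref{lem-plane}}
The two bodies have the same area and the same centroid $o$, which is interior to both. They have the same supporting lines parallel to the axes, and each of these meets each body in a single point. So neither body has a boundary segment parallel to an axis, and the same follows for $M$. We also note:
\begin{itemize}
\item[($*$)] If a line parallel to an axis meets both $X$ and the interior of $M$, then its chords in $K$ and $L$ coincide.
\end{itemize}
This is because the two chords have equal length, share an endpoint and overlap. Hence each $\sigma_i^M$ preserves $X$ and permutes the arcs of $\partial M\setminus X$. Since $K\neq L$ have equal areas, there are at least two arcs.

Fix a ray from $o$. For $z\in X$, let $H(z)$ be the integral of $I_K-I_L$ over the sector that runs counterclockwise from this ray to the ray through $z$. If $\sigma_i^Mz\neq z$, then $H(\sigma_i^Mz)-H(z)$ is the difference between the areas that the common chord cuts off from $K$ and from $L$, since the triangle formed by $o$ and the chord cancels. This difference is zero because $R_iK=R_iL$. Thus $H\circ\sigma_i^M=H$ on $X$.

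For an arc with endpoints $z,z'$, the number $|H(z)-H(z')|$ is the area of $K\triangle L$ in the corresponding sector. These numbers are positive and summable, so only finitely many arcs share any one value. Every arc therefore has a finite orbit, which proves (a).

For (b), suppose that the top points of $K$ and $L$ differ, and let $z$ be the top point of $M$. The horizontal line through $z$ cuts $K$ and $L$ in chords of positive length that share only $z$, so $z\in X$. By continuity the chords also differ on slightly lower lines, and by ($*$) those lines miss $X$. So $z$ is an endpoint of an arc, and (a) applies. \done

\pf{Theorem \ref{thm-ident}}
For $i\leq3$ we have $\pi_iL=\pi_iK$ and $R_iL=cR_iK$ almost everywhere, where $c=\mu(L)/\mu(K)$. The second equality holds everywhere, since chord lengths are concave and upper semicontinuous on the projection. It suffices to show that $K$ and $L$ agree in every rational section. So we may assume that $d=3$. Over each point of $\partial(\pi_iK)$ there is exactly one point of $K$ and exactly one point of $L$, and by compactness both depend continuously on it.

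\smallskip\noindent\textit{Step 1: the volumes are equal.}
Put
\[
\alpha(y)=\max\{t:(y,t)\in\pi_1K\},\qquad\beta(x)=\min\{t:(x,t)\in\pi_2K\}.
\]
Let $J$ be either $K$ or $L$. Clearly $R_3J(x,y)\leq\alpha(y)-\beta(x)$ on $\pi_3K$. The right side is positive there, for otherwise all three partial derivatives of $F$ would vanish at the point $(x,y,\alpha(y))\in\partial K$. There are continuous functions $\xi,\eta$ with $(\xi(y),y,\alpha(y))\in J$ and $(x,\eta(x),\beta(x))\in J$. The map $\eta\circ\xi$ takes a compact interval into itself, so it has a fixed point $y$. With $x=\xi(y)$, both $(x,y,\alpha(y))$ and $(x,y,\beta(x))$ lie in $J$. Therefore
\[
\max_{(x,y)\in\pi_3K}\ \frac{R_3J(x,y)}{\alpha(y)-\beta(x)}=1
\]
for both choices of $J$, and $c=1$.

\smallskip\noindent\textit{Step 2: tangency propagates.}
Let $\Sigma$ be the set of $z\in\partial K\cap L$ such that $L$ lies in the supporting half-space of $K$ at $z$. At such a point the chords of $K$ and $L$ parallel to any axis coincide. We claim that $\sigma_i\Sigma\subset\Sigma$.

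Write the chords over $x\in\pi_iK$ as $[v_K(x),u_K(x)]$ and $[v_L(x),u_L(x)]$. In the interior of $\pi_iK$ the concave functions $u_L$ and $-v_L$ have the smooth sum $R_iK$, so both are differentiable. Let $z\in\Sigma$ with, say, $\partial_iF(z)>0$. Then $u_L-u_K$ vanishes at $\pi_iz$ together with its gradient. So does $v_L-v_K$, which is the same function. Hence $\sigma_iz\in\Sigma$.

\smallskip\noindent\textit{Step 3: every fixed point of every $\sigma_i$ lies in $L$.}
Call the extreme points of $K$ in the six directions $\pm e_k$ its poles. The poles lie in $L$, since an extreme point in the direction $\pm e_k$ is determined by the two projections that retain coordinate $k$.

By symmetry take $i=1$, and suppose that the points of $K$ and $L$ over some point of the curve $\partial(\pi_1K)$ differ. Let $\gamma$ be a maximal open arc of this curve over which they differ. It avoids the projections of the four poles in the directions $\pm e_2,\pm e_3$. Over an endpoint of $\gamma$ the two bodies have a common point $s$. This point is fixed by $\sigma_1$, and it lies in $\Sigma$ because $\pi_1K=\pi_1L$.

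We show that $s$ is $(1,2)$-periodic. This is clear if $s$ is a pole in a direction $\pm e_3$, so assume that it is not. Let $K_t,L_t$ be the sections at height $z_3=t$, and let $M_t=K_t\cap L_t$. For $t$ in the interval of heights of $\gamma$, the extreme points of $K_t$ and $L_t$ differ in one fixed direction, either $e_2$ or $-e_2$. By Lemma \ref{lem-plane}(b), the extreme point $s_t$ of $M_t$ in that direction is periodic for $T^{M_t}$. The rotation number of $T^{M_t}$ is continuous and rational on this interval, hence constant. So there is a single $q$ with $(T^{M_t})^qs_t=s_t$ throughout the interval.

As $t$ tends to the height $t_0$ of $s$, we have $M_t\to M_{t_0}$ and $s_t\to s$. Hence $(T^{M_{t_0}})^qs=s$. By Step 2 the involutions of $M_{t_0}$ and of $K$ agree along the $(1,2)$-orbit of $s$, and so $T_{12}^qs=s$. The same argument shows that $s$ is $(1,3)$-periodic. This contradicts Lemma \ref{lem-orbits}(b).

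\smallskip\noindent\textit{Step 4: conclusion.}
By Step 3, $\pi_i(K\cap L)=\pi_iK$. A line parallel to an axis that meets the interior of $K$ therefore meets the interior of $K\cap L$. As in ($*$), the chords of $K$ and $L$ parallel to an axis coincide at every point of $X=\partial K\cap\partial L$. Thus each $\sigma_i$ preserves $X$ and permutes the components of $\partial K\setminus X$.

Suppose that $L\neq K$, and let $G$ be such a component. Its boundary $\partial G$ in $\partial K$ is nonempty, since $X$ contains the poles. Fix a pair $(i,j)$. The $(i,j)$-slices that meet $G$ are proper, are indexed by an interval, and differ from the corresponding sections of $L$. By Lemma \ref{lem-plane}(a) and (F2), the sections of $K\cap L$ by these planes share one rational rotation number, with denominator $q_{ij}$. In each of these slices, the endpoints of the boundary arcs complementary to $X$ are therefore fixed by $T_{ij}^{q_{ij}}$. Here we use that the involutions of $K$ and of $K\cap L$ agree on $X$.

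These endpoints, taken over the three pairs, come arbitrarily close to any $z\in\partial G$. To see this, join a nearby point of $G$ to $z$ as in (F1), and take the first point of the path that is not in $G$. The fixed point sets of the three maps $T_{ij}^{q_{ij}}$ are closed, so every point of $\partial G$ is periodic. The same holds for every component. Hence the orbit of a point of $\partial G$ consists entirely of periodic points, contrary to Lemma \ref{lem-orbits}(a). \done

\section{Stability}

Identification alone gives no rate of estimation. For $K,L\in\mathcal K$ put
\[
\varrho(K,L)=\sum_{i=1}^d\|f_{K,i}-f_{L,i}\|_1 .
\]
We call $K$ \textit{stable} if there are a neighborhood $\mathcal V$ of $K$ in $\mathcal K$ and a constant $A$ such that
\begin{equation}\label{stable}
\|f_{K'}-f_L\|_1\leq A\,\varrho(K',L)\qquad\text{for all }K'\in\mathcal V\text{ and all }L\in\mathcal K.
\end{equation}
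No smoothness is required of $K'$ or $L$. A \textit{pattern} is a nonempty set $S\subset\{1,\dots,d\}$ of missing coordinates, and its marginal is the law of the remaining coordinates. The following is our main result.

\begin{theorem}\label{thm-stable}
Let $d\geq3$.
\begin{itemize}
\item[(a)] Every generic smooth body is stable. The stable bodies form an open and dense subset of $\mathcal K$, and $K_F$ is stable for an open and dense set of $F\in\mathcal F$.
\item[(b)] Let $\mathcal S$ be a family of patterns that omits at least one of $\{1\},\dots,\{d\}$. Then for a dense set of $K\in\mathcal K$ there is a convex body $L\neq K$ with the same marginals as $K$ for all patterns in $\mathcal S$.
\end{itemize}
\end{theorem}

Part (a) rests on three lemmas. We index the $(1,2)$-slices $K_t$ by $t=(z_3,\dots,z_d)$, and we shall twice use the following count. Let $P$ be a finite union of $(1,2)$-orbits on the boundary of a proper slice. Suppose that $\sigma_1$ and $\sigma_2$ have $m_1$ and $m_2$ fixed points in $P$, and put $m=m_1+m_2$. The values of $z_2$ on $P$ correspond to the orbits of $\sigma_1$, so there are $(|P|+m_1)/2$ of them, and likewise for $z_1$. Thus
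\begin{equation}\label{count}
\#z_1(P)+\#z_2(P)=|P|+m/2,\qquad w(P)\geq|P|+m.
\end{equation}

\begin{lemma}\label{lem-lock}
If $K$ is generic, there are an integer $q\geq1$ and a nonempty open set $W\subset\R^{d-2}$ such that, for every $t\in W$, the slice $K_t$ is proper and $T_{12}^q$ has a fixed point on its boundary.
\end{lemma}

\pf{Lemma \ref{lem-lock}}
Choose lifts $\widetilde T_t:\R\to\R$ of the circle maps of the proper slices, depending continuously on $t$. First let $t$ run over the interval of proper slices in one rational section. As $t$ tends to an end of the interval, the slice shrinks to a point $z$. By Taylor's formula about the minimizer of $F$ on the slice, it converges after translation and dilation to the ellipse
\[
\partial_1^2F(z)\,x^2+2\,\partial_1\partial_2F(z)\,xy+\partial_2^2F(z)\,y^2\leq1 .
\]
An orientation preserving linear map takes this ellipse to a disc, and takes $e_1,e_2$ to vectors at the angle $\theta=\arccos\kappa(z)\in(0,\pi)$. The involutions become reflections, and their product has rotation number $-\theta/\pi$ modulo one. By (G2), the rotation number of $\widetilde T_t$ is not constant on the interval.

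Choose a fraction $r/q$ strictly between two of its values, and put $g_t(s)=\widetilde T_t^{\,q}(s)-s-r$. Then $g_t$ is everywhere negative for one $t$ and everywhere positive for another.

No $g_t$ in this family vanishes identically. Otherwise the $(1,2)$-orbits of the four extreme points of $K_t$ in the directions $\pm e_1,\pm e_2$ would form a finite set $P$ with $m=4$. Since $z_4,\dots,z_d$ are rational, (\ref{count}) would give $\td(P)\leq|P|+3<w(P)$.

The sets $\{t:g_t\leq0\}$ and $\{t:g_t\geq0\}$ are therefore closed, nonempty and disjoint, and cannot cover the interval. So some $g_t$ takes both signs. This persists for all nearby $t\in\R^{d-2}$, and a zero of $g_t$ gives the required fixed point. \done

\begin{lemma}\label{lem-measure}
If $K$ is generic, no Borel probability measure on $\partial K$ is invariant under all of $\sigma_1,\dots,\sigma_d$.
\end{lemma}

\pf{Lemma \ref{lem-measure}}
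Suppose that $\lambda$ is such a measure. We first show that the periodic points form a null set. By Lemma \ref{lem-orbits}(a), an orbit that contains periodic points contains a lexicographically first one. Let $E$ be the Borel set of these first points. Enumerate the group as $h_1,h_2,\dots$, and let
\[
E_k=\{z\in E:h_kz\neq h_lz\text{ for all }l<k\}.
\]
The sets $h_kE_k$ are disjoint, so $\sum_k\lambda(E_k)\leq1$. Each point of $E$ lies in infinitely many $E_k$, because its orbit is infinite. Hence $\lambda(E)=0$, and the periodic points are covered by the null sets $h_kE$.

Fix a pair $(i,j)$. By Poincar\'e's recurrence theorem, $\lambda$-almost every point is recurrent for $T_{ij}$. Since almost no point is periodic, (F2) shows that
\begin{itemize}
\item[($**$)] almost every point lies on a proper $(i,j)$-slice with irrational rotation number.
\end{itemize}
Let $\Lambda$ be the support of $\lambda$, which is closed and invariant. By Denjoy's theorem, if $z\in\Lambda$ is a point as in ($**$), then $\Lambda$ contains the whole boundary of its $(i,j)$-slice. Such points are dense in $\Lambda$, and proper slices vary continuously. Hence $\Lambda$ contains the boundary of every proper slice that it meets.

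By (F1), $\Lambda$ is open in $\partial K$, and so $\Lambda=\partial K$. But ($**$) shows that the nonempty open set $\{z\in\partial K:(z_3,\dots,z_d)\in W\}$ given by Lemma \ref{lem-lock} is null. This is a contradiction. \done

The next lemma deals with the unknown volume.

\begin{lemma}\label{lem-volume}
If $K$ is generic, no finite signed measure $\nu$ on $\partial K$ has the same images under $\pi_1$ and $\pi_2$ as Lebesgue measure on $K$.
\end{lemma}

\pf{Lemma \ref{lem-volume}}
Suppose that $\nu$ exists. Disintegrate both measures with respect to $t=(z_3,\dots,z_d)$. For Lebesgue almost every $t\in W$ we obtain a finite signed measure $\nu_t$ on the curve $\partial K_t$ with the same two coordinate marginals as area measure on $K_t$. Fix such a $t$. By Lemma \ref{lem-lock} there is a closed path $x_0,x_1,\dots,x_{2q}=x_0$ on $\partial K_t$, obtained by applying $\sigma_2$ and $\sigma_1$ alternately. Regarding its vertices as points of $\R^2$, we claim that
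\begin{equation}\label{area}
\sum_{k=0}^{2q-1}\det(x_k,x_{k+1})=0 .
\end{equation}

The sum is invariant under translation, so put the origin inside $K_t$. Let $v$ be the area of $K_t$. Parametrize $\partial K_t$ counterclockwise by $s\in\R/\mathbb Z$, the fraction of this area swept out from the origin. Let $\psi$ be the odd function of period one with $\psi(0)=0$ and $\psi(s)=1-2s$ for $0<s<1$. For any $a,b\in\partial K_t$, possibly equal,
\begin{align*}
\sgn\det(b-a,x-a)&=\psi(s_b-s_a)+\psi(s_x-s_b)+\psi(s_a-s_x)\quad(x\in\partial K_t),\\
\int_{K_t}\sgn\det(b-a,x-a)\,dx&=v\,\psi(s_b-s_a)+\det(a,b).
\end{align*}
Both sides of the first identity give the cyclic orientation of $a,b,x$, and both vanish if two of the points coincide. The second holds because the area to the right of the chord from $a$ to $b$ is the area of the sector from $a$ to $b$, less $\det(a,b)/2$. Now put
\[
\Omega(x)=\sum_{k=0}^{2q-1}\bigl[\sgn\det(x_{k+1}-x_k,x-x_k)-\psi(s_{x_{k+1}}-s_{x_k})\bigr].
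\]
By the first identity the sum telescopes to zero on $\partial K_t$. Each step of the path is parallel to an axis, so each term of $\Omega$ depends on only one coordinate of $x$. Hence $\int_{K_t}\Omega\,dx=\int\Omega\,d\nu_t=0$. By the second identity this is (\ref{area}).

Such values of $t$ are dense in $W$. By compactness, a closed path satisfying (\ref{area}) therefore exists for every $t\in W$. Choose $t$ with rational coordinates, and let $P$ be the $(1,2)$-orbit traced by the path. By (G1) and (\ref{count}), we have $m=0$, and the $|P|$ coordinate values are algebraically independent. So $P$ is a cycle with vertices $(a_k,b_k)$ and $(a_{k+1},b_k)$, $k\in\mathbb Z/r\mathbb Z$, where $r\geq2$ and the $a_k,b_k$ are algebraically independent. The path runs around this cycle a whole number of times. Thus (\ref{area}) gives $\sum_kb_k(a_k-a_{k+1})=0$, a contradiction. \done

\pf{Theorem \ref{thm-stable}}
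(a) The stable bodies form an open set by definition. By Lemma \ref{lem-generic}, it suffices to prove that a generic $K$ is stable. If it is not, there are $K_n\to K$ and $L_n\in\mathcal K$ with
\begin{equation}\label{contra}
n\,\varrho(K_n,L_n)<\|f_{K_n}-f_{L_n}\|_1\leq2 .
\end{equation}

We first show that $L_n\to K$. The marginals $f_{L_n,i}$ converge in $L^1$ to $f_{K,i}$. So a coordinate cube $Q\supset K$ has probability tending to one under $f_{L_n}$. If $z\in L_n$, the set $\frac12z+\frac12(L_n\cap Q)$ lies in $L_n$ and has $2^{-d}$ times the probability of $Q$. For large $n$ it must therefore meet $Q$, and so $z\in2Q-Q$. Thus the $L_n$ are uniformly bounded.

By Blaschke's selection theorem, every subsequence has a further subsequence converging to a compact convex set $L$. Since $d\geq3$, the marginals determine the covariance matrix. The covariance matrices of the $f_{L_n}$ therefore converge to that of $f_K$, which is nonsingular. So $L$ is not contained in a hyperplane. It follows that $L\in\mathcal K$ and $\varrho(K,L)=0$, and Theorem \ref{thm-ident} gives $L=K$.

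Let $\epsilon_n=\mu(K_n\triangle L_n)>0$. Since $\|f_{K_n}-f_{L_n}\|_1\leq2\epsilon_n/\mu(K_n)$, (\ref{contra}) gives $\varrho(K_n,L_n)=o(\epsilon_n)$. Also $\gamma_n=\mu(K_n)/\mu(L_n)-1$ is $O(\epsilon_n)$. Pass to a subsequence along which $\gamma_n/\epsilon_n\to\gamma$ and, weakly,
\[
\epsilon_n^{-1}(I_{K_n}-I_{L_n})\,d\mu\to d\nu,\qquad\epsilon_n^{-1}I_{K_n\triangle L_n}\,d\mu\to d\lambda .
\]
Both limits are carried by $\partial K$, and $\lambda$ is a probability measure. We have
\begin{equation}\label{scale}
R_iK_n-R_iL_n=\gamma_nR_iL_n+\mu(K_n)\,(f_{K_n,i}-f_{L_n,i}).
\end{equation}
Dividing by $\epsilon_n$ and passing to the limit shows that the image of $\nu$ under $\pi_i$ has density $\gamma R_iK$. By Lemma \ref{lem-volume}, $\gamma=0$. Then (\ref{scale}) gives
\begin{equation}\label{small}
\|R_iK_n-R_iL_n\|_1=o(\epsilon_n),\qquad i=1,\dots,d.
\end{equation}

Fix $i$, and let $\varphi$ be a continuous function with compact support in the interior of $\pi_iK$. Let $b(x)$ be the $i$th coordinate of the midpoint of the chord of $K$ over $x$. For large $n$, this midpoint lies in $K_n\cap L_n$ for every $x$ in the support of $\varphi$. On the line over such an $x$, the part of $K_n\triangle L_n$ above the midpoint has length $|u_{K_n}-u_{L_n}|$, and the part below has length $|v_{K_n}-v_{L_n}|$. Here $u$ and $v$ are the upper and lower ends of the chords, as before. The two lengths differ by at most $|R_iK_n-R_iL_n|$. So (\ref{small}) implies
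\[
\int\varphi(\pi_iz)\,\sgn\bigl(z_i-b(\pi_iz)\bigr)\,d\lambda(z)=0,
\]
since the integrand is bounded and is continuous at every point of $\partial K$.

Thus the restrictions of $\lambda$ to $\{\partial_iF>0\}$ and $\{\partial_iF<0\}$ have the same image under $\pi_i$. The map $\pi_i$ is one-to-one on each of these two parts of $\partial K$, while $\sigma_i$ exchanges them and fixes the rest. Hence $\lambda$ is invariant under every $\sigma_i$, contrary to Lemma \ref{lem-measure}.

\smallskip
(b) Suppose that $\{d\}\notin\mathcal S$. Every pattern in $\mathcal S$ then contains an index $i<d$, so its marginal is determined by $R_1K,\dots,R_{d-1}K$. Write points as $(x,t)\in\R^{d-1}\times\R$. Given $K\in\mathcal K$ and $r>0$, translate $K$ so that $(0,-r)$ is one of its highest points. Choose $a\in(0,1)$ so small that
\[
g_\pm(x)=(1-\|x\|^2)(1\pm a\,x_1\cdots x_{d-1})
\]
are concave on the unit ball. For $\eta>0$ define the convex caps
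\[
E_\pm=\{(x,t):\|x\|\leq r,\ 0\leq t\leq\eta\,g_\pm(x/r)\},
\]
which have a common base $E_0$ in the hyperplane $t=0$.

Let $\ell$ be the diameter of $K\cup E_0$. A segment from $(x,t)\in E_\pm$ to a point of $K$ crosses this hyperplane within distance $\ell t/r$ of $(x,0)$, and $t\leq4\eta(r-\|x\|)/r$. If $4\eta\ell\leq r^2$, the crossing point is therefore in $E_0$. Hence
\[
K_\pm:=\operatorname{conv}(K\cup E_\pm)=\operatorname{conv}(K\cup E_0)\cup E_\pm .
\]
For each $i<d$, the reflection $x_i\mapsto-x_i$ exchanges $E_+$ and $E_-$, so $R_iK_+=R_iK_-$. The bodies $K_\pm$ are distinct, and they are arbitrarily close to $K$ when $r$ and $\eta$ are small. \done

By a linear change of coordinates, part (a) applies equally to the marginals along any $d$ linearly independent directions.

\section{Classification with Missing Covariates}

We return to the pair $(\mathbf Z,Y)$, with $\mathbf Z$ uniform on $\C_y$ given $Y=y$. Let $S$ be the random set of missing coordinates, which is never empty. We assume that
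\begin{equation}\label{missing}
\begin{gathered}
S\text{ and }\mathbf Z\text{ are independent given }Y,\\
P\{S=\{i\}\mid Y=y\}>0\quad\text{for all }i\text{ and }y.
\end{gathered}
\end{equation}
The first condition is stronger than the missing at random condition of Demirdjian and Mojirsheibani (2018), who have complete cases available. The pattern probabilities are unknown and may depend on the class, and patterns with several missing covariates may also occur. The data $D_n$ consist of $n$ independent copies of $(Y,S,(Z_j)_{j\notin S})$.

We estimate the regions by the minimum distance method of Yatracos (1985). Suppose that they lie in the interior of a known ball $B_0$, and put $\epsilon_n=n^{-2/(d+3)}$. By the entropy bound of Bronshtein (1976), there is a finite family $\mathcal L_n$ of convex bodies in $B_0$ such that every convex body in $B_0$ is within Hausdorff distance $\epsilon_n$ of a member, and
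\begin{equation}\label{entropy}
\log|\mathcal L_n|\leq A_0\,\epsilon_n^{-(d-1)/2}=A_0\,n\epsilon_n^2,
\end{equation}
where $A_0$ depends only on $d$ and $B_0$. Let $\mathcal A_i$ be the family of sets $\{f_{L,i}>f_{L',i}\}$ with $L,L'\in\mathcal L_n$. Let $\widehat P_{y,i}$ be the empirical distribution of the observations with $Y=y$ and $S=\{i\}$, taken to be zero if there are none. Define $\widehat\C_y$ to be a minimizer over $L\in\mathcal L_n$ of
\[
J_y(L)=\sum_{i=1}^d\max_{U\in\mathcal A_i}\Bigl|\int_Uf_{L,i}-\widehat P_{y,i}(U)\Bigr| .
\]
With $\widehat p$ the proportion of observations in class one, our classifier is
\begin{equation}\label{rule}
\phi_n(z)=I\{\widehat p\,f_{\widehat\C_1}(z)>(1-\widehat p\,)f_{\widehat\C_0}(z)\}.
\end{equation}
Its excess error on an independent, fully observed vector is
\[
\mathcal E(\phi_n)=P\{\phi_n(\mathbf Z)\neq Y\mid D_n\}-P\{\phi_B(\mathbf Z)\neq Y\}.
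\]
If only a fixed subset of the coordinates of the new vector is available, we replace the densities in both (\ref{bayes}) and (\ref{rule}) by their marginals on that subset.

\begin{theorem}\label{thm-upper}
Let $d\geq3$, assume (\ref{missing}), and let $\C_0$ and $\C_1$ be stable bodies in the interior of $B_0$. There are constants $A,a>0$ such that for every $n$, with probability at least $1-A\exp(-a\,n^{(d-1)/(d+3)})$,
\[
\mathcal E(\phi_n)+\sum_{y=0}^1\|f_{\widehat\C_y}-f_{\C_y}\|_1\ \leq\ A\,n^{-2/(d+3)} .
\]
This holds for a fully observed new vector and for any fixed subset of its coordinates. For fixed $p$ and fixed pattern probabilities, the same constants serve for all pairs of regions in a Hausdorff neighborhood of $(\C_0,\C_1)$. In particular, $\mathcal E(\phi_n)=O(n^{-2/(d+3)})$ almost surely and in expectation.
\end{theorem}

\pf{Theorem \ref{thm-upper}}
Fix $y$, and choose $L\in\mathcal L_n$ within Hausdorff distance $\epsilon_n$ of $\C_y$. By Steiner's formula $\mu(L\triangle\C_y)=O(\epsilon_n)$, and so $\varrho(L,\C_y)=O(\epsilon_n)$. For densities $f$ and $g$ we have $\|f-g\|_1=2\int_{\{f>g\}}(f-g)$. Hence
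\[
\varrho(\widehat\C_y,L)\leq2J_y(\widehat\C_y)+2J_y(L)\leq4J_y(L)\leq2\varrho(L,\C_y)+4J_y(\C_y),
\]
and therefore
\begin{equation}\label{oracle}
\varrho(\widehat\C_y,\C_y)\leq3\varrho(L,\C_y)+4J_y(\C_y).
\end{equation}
By (\ref{missing}) there is $c>0$ such that, outside an event of exponentially small probability, each $\widehat P_{y,i}$ is based on at least $cn$ observations. Given the labels and patterns, these observations are independent with density $f_{\C_y,i}$. Hoeffding's inequality then bounds the conditional probability of $\{J_y(\C_y)>du\epsilon_n\}$ by
\[
2d\,|\mathcal L_n|^2\exp(-2cu^2n\epsilon_n^2).
\]
By (\ref{entropy}), this is at most $2d\exp(-n\epsilon_n^2)$ when $u$ is a large constant. Note that $n\epsilon_n^2=n^{(d-1)/(d+3)}$. Now (\ref{oracle}) and (\ref{stable}) give the bound on $\|f_{\widehat\C_y}-f_{\C_y}\|_1$.

Also $P\{|\widehat p-p|>\epsilon_n\}\leq2\exp(-2n\epsilon_n^2)$. The standard inequality for plug-in rules (Devroye et al.\ (1996, Chapter 2)) states that
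\[
\mathcal E(\phi_n)\leq\|\widehat pf_{\widehat\C_1}-pf_{\C_1}\|_1+\|(1-\widehat p\,)f_{\widehat\C_0}-(1-p)f_{\C_0}\|_1 ,
\]
and passing to marginals does not increase the right side. This gives the bound on $\mathcal E(\phi_n)$. The constants are locally uniform because the one in (\ref{stable}) is. The last assertion follows from the Borel--Cantelli lemma and from $\mathcal E(\phi_n)\leq1$. \done

Because (\ref{stable}) is linear, a small failure of the independence in (\ref{missing}) has a proportionate cost. Suppose that the law of the observed vector given $Y=y$ and $S=\{i\}$ is only within total variation distance $\eta$ of $f_{\C_y,i}$, for all $y$ and $i$. The bound on $J_y(\C_y)$ then increases by $d\eta$, and Theorem \ref{thm-upper} holds with $A(n^{-2/(d+3)}+\eta)$ on the right side.

Finally we show that the rate cannot be improved. The overlap condition below ensures that part of $\partial\C_1$ is a decision boundary with probability mass on both sides. The roles of the two classes may be exchanged.

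\begin{theorem}\label{thm-lower}
Let $d\geq3$, assume (\ref{missing}), and suppose that $S$ is never empty. Let $\C_1$ be a smooth body whose boundary meets the interior of the convex body $\C_0$, and suppose that $p/\mu(\C_1)>(1-p)/\mu(\C_0)$. There is $c>0$ such that, for every neighborhood $\mathcal V$ of $\C_1$ and all large $n$, every data-based classifier $\phi$ of fully observed vectors satisfies
\[
\sup_{K\in\mathcal V}E_K\,\mathcal E(\phi)\geq c\,n^{-2/(d+3)} .
\]
Here the expectation and the excess error refer to the model with regions $\C_0$ and $K$.
\end{theorem}

\pf{Theorem \ref{thm-lower}}
We use Assouad's method (see Tsybakov (2009, Chapter 2)). Write $\C_1=K_F$. The Gauss map of $\C_1$ is a homeomorphism, so there is a point of $\partial\C_1$ in the interior of $\C_0$ at which no $\partial_iF$ vanishes. Choose a small closed ball $U\subset\C_0$ about it such that, for every $i$, the function $|\partial_iF|$ is bounded away from zero on $U$ and $\pi_iU$ lies in the interior of $\pi_i\C_1$.

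For small $h$, take $m\asymp h^{-(d-1)}$ disjoint balls of radius $h$ in $U$, with centers $x_k\in\partial\C_1$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in the unit ball and equal to one on the ball of radius $1/2$. For $\omega\in\{0,1\}^m$ put
\[
K_\omega=\Bigl\{z:F(z)+ah^2\sum_{k=1}^m\omega_k\,\chi\bigl((z-x_k)/h\bigr)\leq0\Bigr\}.
\]
If the constant $a>0$ is small, these sets are convex. They lie in $\mathcal V$ for small $h$. The body $K_\omega$ is obtained from $\C_1$ by removing, for each $k$ with $\omega_k=1$, the set
\[
G_k=\{z:-ah^2\chi((z-x_k)/h)<F(z)\leq0\}.
\]
The $G_k$ are disjoint, and $\mu(G_k)\asymp h^{d+1}$.

Let $\omega$ and $\omega'$ differ only in position $k$. Every line parallel to an axis meets $G_k$ in length $O(h^2)$. So $R_iK_\omega$ and $R_iK_{\omega'}$ differ by $O(h^2)$, and only on a set of measure $O(h^{d-1})$ where both are bounded away from zero. Normalizing their square roots in $L^2$ gives
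\[
\int\Bigl(\sqrt{f_{K_\omega,i}}-\sqrt{f_{K_{\omega'},i}}\Bigr)^2\leq\frac4{\mu(K_\omega)}\int\Bigl(\sqrt{R_iK_\omega}-\sqrt{R_iK_{\omega'}}\Bigr)^2=O(h^{d+3}).
\]
Given its label and pattern, every observation is a function of some $\pi_i\mathbf Z$. The squared Hellinger distance between the two laws of $D_n$ is therefore $O(nh^{d+3})$. Take $h$ to be a small constant multiple of $n^{-1/(d+3)}$, so that their total variation distance is at most $1/2$.

On $G_k$ the Bayes rule equals $1-\omega_k$. Since $\mu(K_\omega)\leq\mu(\C_1)$, on $G_k$ we also have
\[
|pf_{K_\omega}-(1-p)f_{\C_0}|\geq b:=\min\Bigl\{\frac p{\mu(\C_1)}-\frac{1-p}{\mu(\C_0)},\ \frac{1-p}{\mu(\C_0)}\Bigr\}>0 .
\]
Hence $\mathcal E(\phi)\geq b\sum_k\mu\{z\in G_k:\phi(z)=\omega_k\}$. For each $z\in G_k$, the probabilities that $\phi(z)$ disagrees with the Bayes rule under $\omega$ and under $\omega'$ sum to at least $1/2$. Averaging over $\omega$, we obtain
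\[
\max_\omega E_{K_\omega}\mathcal E(\phi)\geq\frac b4\sum_{k=1}^m\mu(G_k)\asymp h^2\asymp n^{-2/(d+3)} .\hspace{15pt}\Box
\]

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item B\'ar\'any, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. \textit{Mathematika} 35, 274--291.
\item Bronshtein, E. M. (1976). $\varepsilon$-entropy of convex sets and functions. \textit{Siberian Math. J.} 17, 393--398.
\item Demirdjian, L. and Mojirsheibani, M. (2018). Classification on convex sets in the presence of missing covariates. arXiv:1805.00450.
\item Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \textit{A Probabilistic Theory of Pattern Recognition}. Springer.
\item Fishburn, P. C., Lagarias, J. C., Reeds, J. A. and Shepp, L. A. (1990). Sets uniquely determined by projections on axes I. Continuous case. \textit{SIAM J. Appl. Math.} 50, 288--306.
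\item Gardner, R. J. (2006). \textit{Geometric Tomography}, second edition. Cambridge University Press.
\item Gardner, R. J. and Kiderlen, M. (2007). A solution to Hammer's X-ray reconstruction problem. \textit{Adv. Math.} 214, 323--343.
\item Gardner, R. J. and McMullen, P. (1980). On Hammer's X-ray problem. \textit{J. London Math. Soc.} (2) 21, 171--175.
\item Hrushovski, E. (1993). A new strongly minimal set. \textit{Ann. Pure Appl. Logic} 62, 147--166.
\item John, F. (1941). The Dirichlet problem for a hyperbolic equation. \textit{Amer. J. Math.} 63, 141--154.
\item Katok, A. and Hasselblatt, B. (1995). \textit{Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press.
\item Longinetti, M. (1985). Some questions of stability in the reconstruction of plane convex bodies from projections. \textit{Inverse Problems} 1, 87--97.
\item Nogueira, A. and Troubetzkoy, S. (2020). Chess billiards. arXiv:2007.14773.
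\item Sell, T., Berrett, T. B. and Cannings, T. I. (2024). Nonparametric classification with missing data. \textit{Ann. Statist.} 52. arXiv:2305.11672.
\item Tsybakov, A. B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.
\item Vol\v ci\v c, A. and Zamfirescu, T. (1989). Ghosts are scarce. \textit{J. London Math. Soc.} (2) 40, 171--178.
\item Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \textit{Ann. Statist.} 13, 768--774.
\item Zilber, B. (2002). A theory of a generic function with derivations. In \textit{Logic and Algebra}, Contemp. Math. 302, 85--99.
\end{list}

\end{document}
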